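# Leave-one-out Error Estimation for Linear Discriminant Analysis Outside the Gaussian Model: Sampling Design and a Critical Moment of Order 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when the leave-one-out error estimator for linear discriminant analysis (LDA) can be trusted if the populations are not Gaussian. The answer depends on how the sample sizes arise. When both class sizes are fixed in advance, the estimator can be inconsistent in every dimension, even for populations with bounded densities and class sizes that match the priors. For populations with densities, a finite moment of order 2/3 restores consistency, and no smaller order does. When only the total size is fixed, consistency requires no moments, but there is still no distribution-free bound on the RMS that tends to zero. When the total size is Poisson, such a bound exists. It has the optimal order $n^{-1/4}$ for one feature, and the same order up to logarithmic factors for any fixed number of features. For one feature we also find the sharp rate under each polynomial tail bound of index between 2/3 and 1.

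*Key words:* Linear Discriminant Analysis, Error Estimation, Leave-one-out, RMS, Separate Sampling, Heavy Tails, Distribution-free Bounds.

## 1 Introduction

An error estimate computed from the training data is useful only if something is known about its distance from the actual error. For LDA with one Gaussian feature and fixed class sizes, Zollanvari, Braga-Neto and Dougherty [1] computed the root-mean-square (RMS) distance exactly, for both resubstitution and leave-one-out, and turned their formulas into sample-size requirements. With equal variances, leave-one-out needs 67 points per class to guarantee an RMS of 0.1, and 793 to guarantee 0.05. Before applying such figures to gene-expression data, they test each gene for normality. We ask what remains of the guarantee when normality is dropped. In particular, does the RMS still tend to zero?

The analysis of leave-one-out for LDA goes back to [2]. Later work has treated populations that approach each other [3], Gaussian models of growing dimension [4], and limit laws for cross-validation under stability assumptions [5]. Distribution-free bounds are classical for local rules such as nearest neighbors [6, 7]. It is also well known that leave-one-out behaves badly at a tie, with the majority rule as the standard example [8, 9]. Nachum, Urbanke and Weinberger [10, 11] show that its RMS for that rule is of order $n^{-1/4}$, and they construct other rules for which the worst-case RMS does not vanish. Fixing the class sizes is known to bias cross-validation when the sizes do not match the priors [12]. None of these results decides whether leave-one-out is consistent for LDA at an arbitrary fixed pair of populations, and we have not seen the question posed.

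For resubstitution there is nothing to decide, since Vapnik–Chervonenkis theory gives an RMS of order $n^{-1/2}$ for all populations. For leave-one-out we obtain the following answer.

| Sampling design | Consistent for fixed populations? | Vanishing distribution-free bound? |
|---|---|---|
| Both class sizes fixed | Yes with a moment of order 2/3; not always otherwise | No |
| Total size fixed | Yes, with no moment condition | No |
| Total size Poisson | Yes | Yes |

With two or more features, the consistency statements in the first two rows assume that neither population is concentrated on a quadric. The failure in the first row differs from the bias in [12], because the class sizes here always match the priors.

The exponent has a simple origin. Deleting an ordinary point multiplies the share of the outliers in the class mean by about $1+1/n$. Outliers of total size $a$ therefore cause almost every deletion to move the mean by about $a/n^2$, always in the same direction. This shift competes with sampling noise of order $n^{-1/2}$, and the two are equal at $a=n^{3/2}$.

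Section 2 fixes the notation, and Section 3 reduces the RMS to the probability of a thin ellipsoidal shell. Sections 4 and 5 treat fixed populations under separate and mixture sampling. Section 6 treats distribution-free bounds and gives a biomarker example. The Appendix contains the proofs.

## 2 Linear Discriminant Analysis and Sampling Designs

Let $F_0,F_1$ be probability distributions on $R^p$, with priors $\alpha_0,\alpha_1\in(0,1)$. The dimension and priors are fixed. Given the class sizes $n_0,n_1$, the training points are independent, and $n_i$ of them come from $F_i$. Put $N=n_0+n_1$. We consider three designs of nominal size $n$.

- *Separate sampling:* $n_0=\lfloor\alpha_0n\rfloor$ and $n_1=n-n_0$. As in [1], the class sizes are deterministic.
- *Mixture sampling:* $n_0$ is binomial$(n,\alpha_0)$ and $n_1=n-n_0$.
- *Poisson sampling:* $n_0,n_1$ are independent Poisson variables with means $\alpha_0n,\alpha_1n$.

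Let $\bar X_0,\bar X_1$ be the class means and let $M$ be the pooled within-class scatter matrix. The discriminant is

$$W(x)=\Big(x-\frac{\bar X_0+\bar X_1}{2}\Big)^TM^{-1}(\bar X_0-\bar X_1).\tag{1}$$

The classifier $\psi$ assigns label 0 if $W(x)>0$ and label 1 otherwise. For $p=1$ we omit $M^{-1}$, as in [1]. We set $W=0$ if a class is empty, or if $p\ge2$ and $M$ is singular.

The actual error is $\epsilon=\alpha_0F_0(\psi=1)+\alpha_1F_1(\psi=0)$. The resubstitution estimator $\hat\epsilon^r$ is the fraction of training points misclassified by $\psi$. The leave-one-out estimator $\hat\epsilon^l$ is the fraction misclassified by the classifier designed without the point in question. Empty averages are zero.

A distribution is *regular* if no nonzero polynomial of degree at most two vanishes almost everywhere under it. Every distribution with a nonzero absolutely continuous part is regular.

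## 3 A Criterion for the Performance of Leave-one-out

Write $\mathrm{RMS}_n[\hat\epsilon]=\sqrt{E(\hat\epsilon-\epsilon)^2}$, and call $\hat\epsilon$ *consistent* if this tends to zero. Over half-spaces, the largest deviation of an empirical measure on $m$ points has second moment at most $C_p/m$ [13, Section 2.14]. Hence $\mathrm{RMS}_n[\hat\epsilon^r]=O(n^{-1/2})$ under all three designs, uniformly in the populations.

Call a training point *pivotal* if deleting it changes the label assigned to it, and let $\rho$ be the fraction of pivotal points. Since $|\hat\epsilon^l-\hat\epsilon^r|\le\rho\le1$,

$$\mathrm{RMS}_n[\hat\epsilon^l]\le\sqrt{E\rho}+\mathrm{RMS}_n[\hat\epsilon^r].\tag{2}$$

To describe the pivotal points, center the sample at a point $x$:

$$U=\sum_{\text{class }0}(X_j-x),\qquad V=\sum_{\text{class }1}(X_j-x),\qquad Q=\sum_{j=1}^N(X_j-x)(X_j-x)^T.$$

If $x$ is a training point, deleting it changes none of these three statistics. Put $u=U/n_0$ and $v=V/n_1$. For positive definite $Q$, put

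$$A=U^TQ^{-1}U,\qquad B=V^TQ^{-1}V,\qquad \Delta=AB-(U^TQ^{-1}V)^2\in[0,AB],$$

$$H(s,t)=s^2B-t^2A+(t-s)\Delta .$$

The following lemma rearranges the classical deletion formulas [2, 14].

**Lemma 1** *(a) If both classes are nonempty and $M$ is nonsingular, then $W(x)$ has the sign of $H(n_0,n_1)$.*

*(b) Let $x$ be a pivotal point of class 0, and suppose the hypotheses of (a) hold after its deletion. Then*

$$0<B\le n_1\quad\text{and}\quad 0\le H(n_0,n_1)\le(2n_0-1)B.\tag{3}$$

*The last pair of inequalities is equivalent to*

$$(n_0-1)^2\le K\le n_0^2,\qquad K=\frac{n_1^2A-(n_1-n_0)\Delta}{B}.\tag{4}$$

*The same holds with the classes interchanged.*

**Proof.** See the Appendix.

For fixed $V$ and $Q$, the quantity $K$ is a positive definite quadratic form in $U$. Thus (4) confines $U$ to an ellipsoidal shell of relative thickness $1/n_0$.

For $p=1$ the classifier chooses the nearer mean. If class 1 is nonempty, a point of class 0 is therefore pivotal exactly when

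$$(n_0-1)|v|\le|U|<n_0|v|.\tag{5}$$

For class 1, interchange the classes and also the strict and weak inequalities. All our upper bounds on $E\rho$ treat the two classes identically, so we prove them for class 0.

## 4 Separate Sampling

The first two theorems locate the critical tail in every dimension.

**Theorem 1** *Under separate sampling, leave-one-out is consistent if $F_0,F_1$ are regular and*

$$t^{2/3}F_i(|x|>t)\to0\quad\text{as }t\to\infty,\qquad i=0,1.\tag{6}$$

*In particular, regularity and finite moments of order 2/3 suffice.*

**Proof.** See the Appendix.

**Theorem 2** *Let $\omega$ be positive, nondecreasing and unbounded on $[1,\infty)$. Arbitrarily close in total variation to any two nonsingular Gaussian distributions on $R^p$, there are populations $F_0,F_1$ with bounded densities such that $F_i(|x|>t)\le\omega(t)t^{-2/3}$ for all large $t$ and, under separate sampling,*

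$$\limsup_{n\to\infty}\mathrm{RMS}_n[\hat\epsilon^l]\ge\min(\alpha_0,\alpha_1)\,(\alpha_0\alpha_1/e)^{p/2}.\tag{7}$$

**Proof.** See the Appendix.

The populations in Theorem 2 do not depend on $n$. For logarithmic $\omega$ they have all moments of order below 2/3. With one feature and equal priors, the right side of (7) exceeds 0.15.

For one feature, regularity can be dropped, the borderline tail can be included, and the rates can be determined.

**Theorem 3** *Let $p=1$, with separate sampling.*

*(a) If at least one population has a finite mean, then $\mathrm{RMS}_n[\hat\epsilon^l]=O(n^{-1/4})$.*

*(b) If $F_i(|x|>t)=O(t^{-r})$ for $i=0,1$, where $2/3\le r<1$, then*

$$\mathrm{RMS}_n[\hat\epsilon^l]=o\big(n^{\frac1{2r}-\frac34}\big).$$

*(c) For each such $r$ and each sequence $\delta_n\to0$, there are populations as in (b) with $\mathrm{RMS}_n[\hat\epsilon^l]\ge\delta_nn^{\frac1{2r}-\frac34}$ for infinitely many $n$.*

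**Proof.** See the Appendix.

In a balanced design the inconsistency has a simple remedy. Following [12], delete one point from each class, classify both with the remaining sample, and average the fraction of errors over all $n_0n_1$ pairs. Call the result $\hat\epsilon^{\,\mathrm{pair}}$.

**Theorem 4** *Under separate sampling with $\alpha_0=1/2$ and $n$ even, $\hat\epsilon^{\,\mathrm{pair}}$ is consistent for all regular populations.*

**Proof.** See the Appendix.

## 5 Mixture Sampling

When the labels are random, the class sizes fluctuate by order $\sqrt n$, whereas a deletion changes a class size by one. For fixed populations this fluctuation makes moment conditions unnecessary.

**Theorem 5** *Under mixture sampling:*

*(a) leave-one-out is consistent for all regular populations on $R^p$;*

*(b) if $p=1$, then $\mathrm{RMS}_n[\hat\epsilon^l]=O(n^{-1/4})$ for every pair of populations.*

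**Proof.** See the Appendix.

The populations of Theorem 2 are regular. For them, leave-one-out is consistent when the labels are drawn at random, and inconsistent when the sample is stratified in the correct proportions.

## 6 Distribution-free RMS Bounds

The constant in Theorem 5(b) depends on the populations, and this dependence cannot be removed.

**Theorem 6** *Under either separate or mixture sampling,*

$$\liminf_{n\to\infty}\ \sup_{F_0,F_1}\mathrm{RMS}_n[\hat\epsilon^l]\ge0.7\,e^{-p},$$

*even if the supremum is restricted to finitely supported populations with Bayes error zero.*

**Proof.** See the Appendix.

In the example behind Theorem 6, the actual error is near 0 while the leave-one-out estimate is near 1, on an event of probability bounded away from zero. The example is tuned to the exact value of $n$. Randomizing the total size rules out every example of this kind.

**Theorem 7** *(a) Under Poisson sampling with $p=1$, for all populations, priors and $n$,*

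$$\mathrm{RMS}_n[\hat\epsilon^l]\le\sqrt3\,n^{-1/4}+\sqrt8\,n^{-1/2}.$$

*(b) Under Poisson sampling with $p\ge2$, for all populations, priors and $n\ge3$,*

$$\mathrm{RMS}_n[\hat\epsilon^l]\le C_p\,n^{-1/4}(\log n)^{C_p}.$$

*(c) For $p=1$ and $F_0=F_1=N(0,1)$, each of the three designs has $\liminf n^{1/4}\mathrm{RMS}_n[\hat\epsilon^l]>0$.*

**Proof.** See the Appendix.

Part (c) is the familiar effect of a tie. We include it because it shows that the exponent 1/4 is optimal in Theorems 3(a), 5(b) and 7(a), and because it accounts for the rapid growth of the sample sizes tabulated in [1].

Part (b) uses Kane's bound on the sensitivity of polynomial threshold functions [15]. The stronger bound announced in the preprint [16] would replace its right side by $16\sqrt p\,n^{-1/4}$. None of our theorems depends on [16].

### 6.1 Implications for a rare biomarker

Consider a balanced study with 793 subjects per class, the size at which [1] obtains a leave-one-out RMS of 0.05 in the Gaussian model. Let the feature indicate a mutation that is unrelated to the class and has frequency $1.5/793$, about 0.2%. The actual error is $1/2$.

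If the two classes contain the same number of carriers, other than none or all, their means coincide and leave-one-out misclassifies every subject. The Poisson approximation to the probability of this event is

$$e^{-3}\sum_{k\ge1}\frac{1.5^{2k}}{(k!)^2}\approx0.193,$$

with error below 0.006 by Le Cam's inequality. Hence the leave-one-out RMS exceeds 0.21. By the Dvoretzky–Kiefer–Wolfowitz inequality [17], the resubstitution RMS is at most $1/\sqrt{793}<0.036$.

## 7 Conclusion

Outside the Gaussian model, the reliability of leave-one-out for LDA depends on the sampling design. With fixed class sizes the critical moment is of order 2/3. Random labels remove the need for moments, and a Poisson total makes the guarantee uniform.

Theorem 2 shows that no heavier tail envelope suffices for consistency. It does not say that every heavier-tailed pair fails, and its failures occur along a subsequence of sample sizes. For $p\ge2$, we have not determined sharp rates, or what happens under the first two designs for populations concentrated on a quadric.

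## Appendix

Given a radius $R$, we call a point *inner* if its norm is at most $R$, and *outer* otherwise. We always choose $R>0$ so that each population gives the ball mass at least $1/2$.

For regular populations we also require their restrictions to the ball to be regular. This holds for large $R$: the finite-dimensional spaces of quadratics vanishing almost everywhere on the ball decrease with $R$ and have trivial intersection.

A regular population lies in no hyperplane. Hence, for regular populations, the hypotheses of Lemma 1(a) hold with probability tending to one, also after deleting a specified point or pair.

### A Proof of Lemma 1

Let $Z=[u\ v]$, $D=\mathrm{diag}(n_0,n_1)$, $G=Z^TQ^{-1}Z$ and $\Gamma=Z^TM^{-1}Z$. From $M=Q-ZDZ^T$ we obtain

$$\Gamma(I-DG)=G,\qquad \delta:=\det(I-DG)=\det M/\det Q>0.$$

Inverting the $2\times2$ matrix gives

$$\delta\Gamma_{11}=G_{11}-n_1\det G,\qquad\delta\Gamma_{22}=G_{22}-n_0\det G.$$

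Since $2W(x)=\Gamma_{22}-\Gamma_{11}$, it follows that $2\delta n_0^2n_1^2W(x)=H(n_0,n_1)$. This proves (a).

For (b), the deleted discriminant at $x$ has the sign of $H(n_0-1,n_1)$. Also $Q\succeq UU^T/(n_0-1)+VV^T/n_1$, so $A\le n_0-1$ and $B\le n_1$. Therefore

$$H(n_0,n_1)-H(n_0-1,n_1)=(2n_0-1)B-\Delta\in[n_0B,(2n_0-1)B].$$

A change of label forces $B>0$ and $H(n_0-1,n_1)\le0\le H(n_0,n_1)$, whichever label is assigned at a tie. This gives (3), and $H(n_0,n_1)=B(n_0^2-K)$ gives (4). ∎

### B Proof of Theorem 1

Let $\mathcal E_D$ be the class of Boolean combinations of at most $D$ sets of the form $\{f>0\}$, where $f$ is a polynomial of degree at most $D$. This class is invariant under invertible affine maps. We need a uniformity statement of the type studied in [18].

**Lemma 2** *Suppose $G_k$ converges in distribution to a vector $G$ with a density, and let $h_k\to0$. Then, uniformly over $E\in\mathcal E_D$,*

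$$P(G_k\in E)-P(G\in E)\to0,\qquad P\big(I_E(G_k)\ne I_E(G_k+h_k)\big)\to0.$$

*Proof.* Realize the convergence almost surely. It suffices to show, for every sequence of nonzero polynomials $f_k$ of degree at most $D$, that $f_k(G_k)$, $f_k(G_k+h_k)$ and $f_k(G)$ have the same sign with probability tending to one. Normalize the coefficient vectors. Every subsequence has a further subsequence on which $f_k\to f\ne0$. Along it, all three values tend almost surely to $f(G)$, which is almost surely nonzero. ∎

Condition on the first point of class 0 being $x$. By (2) and dominated convergence, it suffices to show that it is pivotal with probability tending to zero.

Condition further on the class 1 sample, and on the indices and values of the outer points among the rest of class 0. The remaining $k$ points are independent draws from $F_0$ restricted to the ball, and $k/n$ tends in probability to a positive constant. Write

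$$(U,Q)=(U^*,Q^*)+\sqrt k\,G_k,$$

where $(U^*,Q^*)$ is the conditional mean. By the central limit theorem, $G_k$ converges to a centered Gaussian vector $G=(G',G'')$ in the product of $R^p$ with the space of symmetric matrices. Regularity says exactly that $G$ is nonsingular.

We have $|U^*|\le\sum_{j=2}^{n_0}|X_j|+n(R+|x|)$. By (6),

$$E\min\Big(1,n^{-3/2}\sum_{j=2}^{n_0}|X_j|\Big)\le n^{-1/2}\int_0^{n^{3/2}}F_0(|y|>t)\,dt\to0.$$

Thus $U^*=o_P(n^{3/2})$.

Let $E$ be the set of $(U,Q)$ such that $Q$ is positive definite, $B>0$, and (4) holds. After clearing denominators, $E\in\mathcal E_D$ with $D$ depending only on $p$. By Lemma 2, its conditional probability is $\gamma(E)+o_P(1)$, where $\gamma$ is the law of $(U^*,Q^*)+\sqrt k\,G$.

Put $\lambda=1+3/n_0$ and $T(U,Q)=(\lambda U,Q)$. The map $T$ multiplies $K$ by $\lambda^2$, and $\lambda(n_0-1)>n_0$ for $n_0\ge2$. Hence the sets $T^{-j}E$, $j\ge0$, are disjoint. In the coordinates of $G$, the map $T^j$ is

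$$(G',G'')\mapsto\big(\lambda^jG'+(\lambda^j-1)U^*/\sqrt k,\ G''\big).$$

For fixed $j$, this affine map tends to the identity in probability. A nonsingular Gaussian law depends continuously, in total variation, on its mean and covariance. Therefore $\gamma(T^{-j}E)=\gamma(E)+o_P(1)$.

Summing over $0\le j<J$ gives $J\gamma(E)\le1+o_P(1)$ for every fixed $J$. So $\gamma(E)\to0$ in probability, and Lemma 1 completes the proof. ∎

### C Proof of Theorem 2

Let $e_1,\dots,e_p$ be the standard basis and $\mathbf 1$ their sum. We first produce a failure at one large sample size.

**Lemma 3** *Let $P_0,P_1$ have finite third moments, means $\mu_0,\mu_1$ and nonsingular covariance matrices. Let $L=L_n\to\infty$, and let $n_0,n_1$ be the class sizes of separate sampling. Define*

$$P_i^{[n]}=\Big(1-\frac pn\Big)P_i+\frac1n\sum_{j=1}^p\Upsilon_{ij},$$

*where $\Upsilon_{ij}$ is uniform on the unit ball centered at $\mu_i+n_i(Le_j-\mu_i/p)$. For a separate sample of size $n$ from $P_0^{[n]},P_1^{[n]}$:*

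*(i) if $L/\sqrt n\to\infty$, then $\liminf\mathrm{RMS}_n[\hat\epsilon^l]$ is at least the right side of (7);*

*(ii) if $p=1$ and $L\le\sqrt n$, then $\mathrm{RMS}_n[\hat\epsilon^l]^2\ge cL/\sqrt n$ for some $c>0$ and all large $n$.*

*Proof.* The probability that each of the $2p$ components $\Upsilon_{ij}$ supplies exactly one point tends to $(\alpha_0\alpha_1/e)^p$. Condition on this event, and call the other points ordinary. Then

$$\bar X_i=L\mathbf 1+\xi_i,$$

where $n_i\xi_i$ is a sum of $n_i-p$ centered draws from $P_i$ and $p$ uniform draws from the unit ball, all independent. Put $d=\bar X_0-\bar X_1=\xi_0-\xi_1$.

By the Markov and Chebyshev inequalities, the following hold outside an event of probability $O(1/n)$:

- $|\xi_0|\le1$ and $|\xi_1|\le1$;
- the squared norms of the ordinary points sum to at most $n^2$;
- at most $n/\sqrt L$ ordinary points have norm above $\sqrt L$.

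For the last item, the count has mean and variance $O(n/L)$. Assume all three, so that every $o(1)$ below is uniform.

The point from $\Upsilon_{ij}$ differs from its class mean by $n_iL(e_j+o(1))$. The ordinary points contribute $O(n^2+nL^2)$ to the scatter matrix. Hence

$$M=(n_0^2+n_1^2)L^2\,(I+o(1)),\tag{8}$$

and (8) also holds after deleting any ordinary point $x$ with $|x|\le\sqrt L$.

Suppose that

$$|d|\le L/(2n).\tag{9}$$

Deleting such an $x$ from class $i$ moves $\bar X_i$ by $(\bar X_i-x)/(n_i-1)$. The difference of the means becomes

$$(-1)^i\frac L{n_i}\big(\mathbf 1+w+o(1)\big),\qquad|w|\le\tfrac12,$$

while $x$ minus the new midpoint is $-L(\mathbf 1+o(1))$. Since $\mathbf 1^T(\mathbf 1+w)\ge p-\sqrt p/2\ge1/2$, equations (1) and (8) show that $x$ is misclassified. Thus (9) implies $\hat\epsilon^l\ge1-o(1)$.

For the full sample and any test point with $|x|\le\sqrt L$, the value $W(x)$ is a negative multiple of $\mathbf 1^Td+o(|d|)$. So there is a deterministic sequence $\eta_n\to0$ such that $\psi$ is constant on this ball whenever

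$$|\mathbf 1^Td|\ge\eta_n|d|.\tag{10}$$

In that case $\epsilon\le\max(\alpha_0,\alpha_1)+o(1)$. Together, (9) and (10) give $\hat\epsilon^l-\epsilon\ge\min(\alpha_0,\alpha_1)-o(1)$.

In case (i), $\sqrt n\,d$ has a nonsingular Gaussian limit, so (9) and (10) hold with probability tending to one. In case (ii), (10) is automatic, and the Berry–Esseen theorem gives (9) probability at least $(c'L-C)/\sqrt n$ for some $c'>0$. This dominates the exceptional probability $O(1/n)$. ∎

To prove the theorem, take $L_n=\sqrt n\,\omega(n)$. Let $F_i^{(0)}$ be the given Gaussian distributions, and define recursively

$$F_i^{(k)}=\big(F_i^{(k-1)}\big)^{[\nu_k]}.$$

Each of these pairs satisfies the hypotheses of Lemma 3, and step $k$ moves each population by at most $p/\nu_k$ in total variation. At a fixed sample size, the RMS is continuous in the populations for this distance.

We can therefore choose $\nu_k\ge2\nu_{k-1}$ so large that, for every $j\le k$, the RMS of the pair $F^{(k)}$ at size $\nu_j$ strictly exceeds the right side of (7) minus $1/j$. For $j=k$ this follows from Lemma 3(i), and for $j<k$ from continuity.

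The populations converge in total variation to limits $F_i$, which satisfy (7). The limits have bounded densities because $\sum1/\nu_k<\infty$. They lie within $2p/\nu_1$ of $F_i^{(0)}$, and $\nu_1$ may be taken arbitrarily large.

It remains to bound the tails. For large $n$, the mass $p/n$ added in Lemma 3 lies within distance $2nL_n$ of the origin. Considering $t\le n$ and $t>n$ separately,

$$\sup_{1\le t\le2nL_n}\frac{p\,t^{2/3}}{n\,\omega(t)}\le p\max\Big\{\frac{n^{-1/3}}{\omega(1)},\ \frac{2^{2/3}}{\omega(n)^{1/3}}\Big\}\to0.$$

Require also that this be at most $2^{-k-1}$ at $n=\nu_k$. All the added mass then contributes at most $\frac12\omega(t)t^{-2/3}$ to the tail at $t\ge1$. The Gaussian part contributes less than that for large $t$. ∎

### D Proof of Theorem 3

If $F_0$ is a point mass, then $U=0$ and (5) is impossible for $n_0\ge2$. Assume from now on that it is not. The following lemma is used for both designs with a fixed total.

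**Lemma 4** *Let $p=1$, with separate or mixture sampling. The probability that a given training point $X$ of class 0 is pivotal and satisfies $|u|\le2(R+|X|)$ is $O(n^{-1/2})$.*

*Proof.* Let $c_m(\ell)$ be the supremum, over closed intervals of length $\ell$, of the probability that a sum of $m$ independent draws from $F_0$ lies in the interval. The Kolmogorov–Rogozin inequality [19, Chapter III] states that

$$c_m(\ell)\le C\,[m(1-c_1(\ell))]^{-1/2}.\tag{11}$$

We may assume $m=n_0-1\ge\alpha_0n/2$, since the complement has exponentially small probability. Condition on $X=x$, the labels and the class 1 sample. On the event in question, (5) gives $|v|\le2|u|\le4(R+|x|)$, and it places $U$ in one of two intervals of length $|v|$. The conditional probability is thus at most $2c_m(4R+4|x|)$.

For $|x|<2R$ this is $O(m^{-1/2})$, by (11) at any length $\ell>0$ with $c_1(\ell)<1$.

For $|x|\ge2R$, put $\tau(x)=F_0(|y|\ge|x|)$. An interval of length $|x|/4$ misses either $[-R,R]$ or $\{|y|\ge|x|\}$, so $1-c_1(|x|/4)\ge\tau(x)/2$. Hence

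$$c_m(4R+4|x|)\le24\,c_m(|x|/4)\le C'[m\tau(x)]^{-1/2}.$$

Finally, $P(\tau(X)\le s)\le s$ for all $s\ge0$, so $E\,\tau(X)^{-1/2}\le2$. ∎

Now suppose that $x$ is pivotal and $|u|>2b$, where $b=R+|x|$. Let $Y_i$ be the sum of the absolute values of the outer points of class $i$, excluding the given point. Then $|u|\le b+Y_0/n_0$ and $|v|\le b+Y_1/n_1$. Since $|u|\le|v|\le2|u|$,

$$|v|\le C\min(Y_0,Y_1)/n.$$

Condition on $x$, the class 1 sample, and the indices and values of the outer points of class 0. Except with exponentially small probability, at least $n_0/4$ inner points remain. Their variance $\sigma_R^2$ is positive for large $R$. Apply the Berry–Esseen theorem to their sum and the two intervals in (5), and add the bound of Lemma 4. This gives

$$P(X\text{ is pivotal})\le\frac{C\,E\min(Y_0,Y_1)}{\sigma_R\,n^{3/2}}+\frac{C_R}{\sqrt n},\tag{12}$$

with $C$ independent of $R$.

In case (a), $E\min(Y_0,Y_1)=O(n)$, and (2) gives the result.

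In case (b), for all $s>0$ and uniformly in $R$,

$$P(Y_i>s)\le\frac ns\int_0^sF_i(|y|>t)\,dt\le Cns^{-r}.$$

By independence, and because $2r>1$,

$$E\min(Y_0,Y_1)\le\int_0^\infty\min(1,Cns^{-r})^2\,ds\le C'n^{1/r}.$$

If either population has finite variance, (a) already implies (b). Otherwise $\sigma_R\to\infty$ as $R\to\infty$. Multiply (12) by $n^{3/2-1/r}$, let $n\to\infty$, and then let $R\to\infty$. This gives $E\rho=o(n^{1/r-3/2})$, and (b) follows from (2).

For (c), repeat the recursion of Appendix C with $L_n=n^{1/r-1}$, using Lemma 3(ii). The constant $c$ at step $k$ depends only on the earlier steps, so $\nu_k$ can be chosen with $\delta_{\nu_k}^2<c$. Later steps preserve the resulting strict inequality, as before. The added mass beyond distance $t$ is at most

$$\sum_{k:\ 2\nu_k^{1/r}>t}\frac p{\nu_k}\le2p\,(2/t)^r.\qquad∎$$

### E Proof of Theorem 4

Condition on the deleted points being $x$ in class 0 and $y$ in class 1. As in (2), it suffices to show that deleting the pair changes the label assigned to $x$ with probability tending to zero. The argument for $y$ is the same.

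The class sizes are equal both before and after the deletion. By Lemma 1(a), in both samples $x$ receives label 0 exactly when $(U,V,Q)$ lies in the set $E=\{Q\succ0,\ B>A\}$. The deletion changes $(U,V,Q)$ by the fixed vector

$$h=-\big(0,\ y-x,\ (y-x)(y-x)^T\big).$$

With probability tending to one, each class has at least $k=\lfloor n/8\rfloor$ other inner points. Condition on everything except the values of the first $k$ of these in each class. Then $(U,V,Q)$ is a constant plus $\sqrt k\,G_k$, where $G_k$ has a Gaussian limit.

A linear functional of one summand of $G_k$ is a sum of two quadratic polynomials in independent points, one from each class. By regularity it is constant only if the functional is zero, so the limit is nonsingular. The second assertion of Lemma 2, with $h_k=h/\sqrt k$, completes the proof. ∎

### F Proof of Theorem 5

(a) Condition on the first point being $x$ with label 0, and on the indices, values and labels of the other outer points. With $k$ inner points remaining, $(n_0,U,V,Q)$ is a constant plus $\sqrt k\,G_k$, where $G_k$ has a Gaussian limit.

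This limit is nonsingular. A linear functional of one summand has the form $c+a^Tz+z^TSz$ on class 0 and $b^Tz+z^TSz$ on class 1, where $z=X-x$ and $S$ is symmetric. If it is constant, regularity of class 1 gives $b=0$ and $S=0$, and the constant is zero. Regularity of class 0 then gives $a=0$ and $c=0$.

By (3), it suffices to bound the probability that $(n_0,U,V,Q)$ belongs to

$$E=\{(s,U,V,Q):\ s>0,\ Q\succ0,\ 0<B\le n-s,\ 0\le H(s,n-s)\le2sB\}.$$

Fix $(U,V,Q)$, and suppose that real numbers $s<s'$ both give points of $E$. Then $2\Delta\le2AB\le(2n-s-s')A$, so

$$
\begin{aligned}
2s'B&\ge H(s',n-s')-H(s,n-s)\\
&=(s'-s)\big[(s+s')B+(2n-s-s')A-2\Delta\big]\ \ge\ (s'-s)s'B.
\end{aligned}
$$

Every section of $E$ in the first coordinate therefore has diameter at most 2.

Under the approximating Gaussian law, the conditional standard deviation of the first coordinate given the others is a positive constant times $\sqrt k$. So $E$ has Gaussian probability $O(k^{-1/2})$. Lemma 2, dominated convergence in $x$, and (2) prove (a).

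(b) By Lemma 4, it remains to consider the event that $x$ is pivotal and $|u|>2b$, where $b=R+|x|$. We use a chain argument in the style of Erdős [20].

Condition as in (a). The number $J$ of class 0 points among the $k$ inner points is binomial, with a fixed success probability in $(0,1)$. Draw a list of $k$ independent inner points from each population, independently of $J$. Form the inner sample from the first $J$ entries of the class 0 list and the last $k-J$ entries of the class 1 list. Condition on both lists.

Suppose the event holds for the two values $J$ and $J+h$, where $h\ge1$, and mark the quantities at $J+h$ by primes. Since $|v|\ge|u|>2b$,

$$|U'|\le|U|+hb\le(n_0+h/2)|v|,\qquad|V'|\ge|V|-hb\ge(n_1-h)|v|.$$

Thus $|v'|\ge|v|$. By (5) at $J+h$,

$$(n_0+h-1)|v|\le|U'|\le(n_0+h/2)|v|,$$

so $h\le2$. The event therefore allows at most three values of $J$, and its conditional probability is at most $C/\sqrt{k+1}$, uniformly in $x$. Averaging over $k$ gives $E\rho=O(n^{-1/2})$, and (2) applies. ∎

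### G Proof of Theorem 6

Put $a=n-\frac12$. Let $F_0$ give mass $1/(\alpha_0n)$ to each point $-\alpha_0\mathbf 1+a\alpha_0^2e_j$, and the remaining mass to $-\alpha_0\mathbf 1$. Let $F_1$ give mass $1/(\alpha_1n)$ to each point $\alpha_1\mathbf 1-a\alpha_1^2e_j$, and the remaining mass to $\alpha_1\mathbf 1$. For large $n$ the supports are disjoint.

Put $Z=(n_0-\alpha_0n)/\sqrt{n\alpha_0\alpha_1}$. The probability that $|Z|\le0.7$ tends to 1 under separate sampling, and to a limit above $1/2$ under mixture sampling. Given such class sizes, the probability that each of the $2p$ rare points occurs exactly once tends to $e^{-2p}$. Assume both events.

Both class means tend to zero, and $\bar X_1-\bar X_0=g\mathbf 1$, where

$$g=1-a\Big(\frac{\alpha_0^2}{n_0}+\frac{\alpha_1^2}{n_1}\Big)=1-\frac an\Big(1+\frac{(n_0-\alpha_0n)^2}{n_0n_1}\Big).$$

Thus $ng=\frac12-Z^2+o(1)>0$. Deleting a copy of either frequent point decreases $ng$ by $1+o(1)$, which makes it negative.

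The scatter matrix is $a^2\sum_i\alpha_i^4(I-\mathbf 1\mathbf 1^T/n_i)$. It is positive definite and has $\mathbf 1$ as an eigenvector, both before and after such a deletion. Hence the full classifier is correct at both frequent points, and each deleted classifier is wrong at both. It follows that $\epsilon\le2p/n$ and $\hat\epsilon^l\ge1-2p/n$. The lower limit of the RMS is at least $e^{-p}/\sqrt2$. ∎

### H Proof of Theorem 7

For any random variable $\theta\in[0,1]$, we have $\theta\le N\theta/n+(1-N/n)_+$. Under Poisson sampling this gives

$$E\theta\le\frac{E[N\theta]}n+\frac1{2\sqrt n}.\tag{13}$$

We also use $E[1/(N+1)]\le1/n$.

(a) Put $\lambda=\alpha_0n$. By size-biasing the Poisson count, the expected number of pivotal points of class 0 is $\lambda$ times the probability that an independent $X\sim F_0$ is pivotal when added to the sample.

Condition on $X=x$ and on the class 1 sample, which we may assume is nonempty with $v\ne0$. By (5), if $x$ is pivotal then, for some sign $s=\pm1$,

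$$\sum_j\big(s(X_j-x)-|v|\big)\in[0,|v|),\tag{14}$$

where the sum runs over the original points of class 0.

The points with $s(X_j-x)\le0$ form a Poisson sample, independent of the others, with mean size $\lambda\tau_s(x)$, where $\tau_s(x)=F_0(sy\le sx)$. Each contributes at most $-|v|$ to the sum. Condition on the other points and on an infinite list from which these points are read. Then (14) allows at most one value of their number.

A Poisson distribution with mean $m$ has no atom larger than $(2em)^{-1/2}$ [21, Proposition A.2.7]. As in Lemma 4, $E\,\tau_s(X)^{-1/2}\le2$. Summing over both signs and both classes,

$$E[N\rho]\le\frac4{\sqrt{2e}}\big(\sqrt{\alpha_0n}+\sqrt{\alpha_1n}\big)\le4\sqrt{n/e}.$$

By (13), $E\rho\le3/\sqrt n$.

For resubstitution, order the labeled line by placing class 0 before class 1, each in increasing order. The error set of $\psi$ is an interval in this order or the complement of one. So $|\hat\epsilon^r-\epsilon|$ is at most twice the Kolmogorov distance $D_N$ of the labeled sample. The inequality $P(D_N>t\mid N)\le2e^{-2Nt^2}$ [17] gives

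$$E[(\hat\epsilon^r-\epsilon)^2\mid N]\le8/(N+1),$$

which also holds for $N=0$. Now (2) proves (a).

(b) Given $N=m$, the sample is a mixture sample of size $m$. Let $\beta_m$ be the probability that deleting one given point from such a sample changes the label assigned to an independent test point, with $\beta_0=0$. For a rule symmetric in the training points, the mean squared error of leave-one-out at size $m\ge1$ is at most $1/m+6\beta_m$ [7, Theorem 24.2]. With (13),

$$\mathrm{RMS}_n[\hat\epsilon^l]^2\le\frac2n+\frac3{\sqrt n}+\frac6nE[N\beta_N].\tag{15}$$

Generate the sample by drawing a Poisson sample of nominal size $2n$, with $N'$ points, and retaining each point with probability $1/2$. Fix this larger sample and the test point $x$. The class sizes and class sums $S_0,S_1$ are linear in the retention indicators. The entries of

$$\tilde M=n_0n_1\sum_{\text{retained}}X_jX_j^T-n_1S_0S_0^T-n_0S_1S_1^T$$

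are cubic in them. This matrix equals $n_0n_1M$, and it vanishes if a class is empty. Hence $W(x)$, with our conventions, has the sign of

$$\det(\tilde M)\,(2n_0n_1x-n_1S_0-n_0S_1)^T\,\mathrm{adj}(\tilde M)\,(n_1S_0-n_0S_1),$$

a polynomial of degree at most $6p+1$ in the indicators.

The average sensitivity of a Boolean function is the expected number of coordinates whose reversal changes its value at a uniform input. Let $a(m)$ be its maximum over threshold functions of polynomials of degree at most $6p+1$ in $m$ variables. Each sensitive coordinate is equally likely to be a retained or a discarded point, so

$$E[N\beta_N]\le\tfrac12E\,a(N').$$

Kane [15, Theorem 2] proved that $a(m)\le C_p\sqrt m\,(\log(m+2))^{C_p}$. By the Cauchy–Schwarz inequality, $E\,a(N')\le C_p'\sqrt n\,(\log n)^{C_p}$, and (15) proves (b). Substituting instead the bound $a(m)\le8(6p+1)\sqrt m$ of [16] gives the constant quoted after the theorem.

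(c) With probability tending to one, $\alpha_in/2\le n_i\le2n$ for both classes. Condition on such sizes. The event $0<|\bar X_0-\bar X_1|\le1/(20n)$ has probability at least $c/\sqrt n$. Except with exponentially small probability, both means lie in $[-0.1,0.1]$ and at least 70% of the points have absolute value above 0.3.

Deleting one of these points increases its distance from its own class mean by at least $1/(10n)$. This exceeds the distance between the means, so the point is misclassified. Thus $\hat\epsilon^l\ge0.7$, whereas $\epsilon<0.54$ because the threshold lies in $[-0.1,0.1]$. The mean squared error is therefore at least $c'/\sqrt n$ for large $n$. ∎
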